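\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\tb}{\bar\theta}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Measure Concentration Beyond Markov Trees:\\
a Sharp Doeblin Threshold and an Exponential Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich derived concentration for Markov tree processes from the
contraction coefficients of their kernels, and proposed an extension to
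directed acyclic graphs. We study how far such an extension can go, for
finite-valued Bayesian networks in which a node has at most $b\ge2$ children
and any number of parents. If every kernel ignores its parents with
probability at least $1-\theta$ (for binary variables, this is the same as
having contraction coefficient at most $\theta$), then McDiarmid's inequality
holds with a constant independent of the network exactly when $b\theta<1$. On
trees, $b\theta^2<1$ suffices. For functions of the last level of a layered
network of depth $h$, with arbitrary finite alphabets and contraction
coefficients at most $\theta$, we bound the best constant from both sides. For
fixed $\theta\in(0,1)$ and $b\to\infty$ it is $(1-\theta)^{-(1+o(1))bh}$. Thus
the exponential factor that arises from Kontorovich's tensorization lemma,
which is avoidable on trees, is necessary for these networks.
\end{abstract}

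\section{Introduction}
\label{sec:intro}

Contraction of transition kernels is a convenient hypothesis for concentration
of measure, because it can be checked one kernel at a time. It was used for
Markov chains by Marton~\cite{marton} and by Kontorovich and
Ramanan~\cite{kr}, and for Markov tree processes by Kontorovich~\cite{kont}
and Shriver~\cite{shriver}. Both papers on trees suggest directed acyclic
graphical models as the next case, and Shriver also suggests studying the
marginal on the leaves.

Let $X=(X_v)_{v\in V}$ be a finite random process. Call $f$
\emph{$c$-Lipschitz} if $|f(x)-f(y)|\le\sum_vc_v\ind\{x_v\ne y_v\}$. We are
interested in the least $K$ for which all weights $c\ge0$ and all
$c$-Lipschitz $f$ satisfy
\begin{equation}
\label{eq:K}
\log\E e^{\lambda(f(X)-\E f(X))}\le\frac{K\lambda^2\nrm{c}_2^2}{8},
\qquad\lambda\in\mathbb{R}.
\end{equation}
This inequality implies
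\begin{equation}
\label{eq:var}
\Prob\{|f-\E f|>t\}\le2\exp\Bigl(-\frac{2t^2}{K\nrm{c}_2^2}\Bigr)
\qquad\text{and}\qquad
\Var f\le\frac{K\nrm{c}_2^2}{4}.
\end{equation}
For independent variables it holds with $K=1$~\cite{mcd}. Weights may vanish,
so (\ref{eq:K}) includes the case where most of the variables are hidden.

For a tree of width $L$ with contraction coefficients at most $\theta$,
Kontorovich~\cite{kont} bounded the $\eta$-mixing coefficients by
\begin{equation}
\label{eq:kont}
\bar\eta_{ij}\le\bigl(1-(1-\theta)^L\bigr)^{\lfloor(j-i)/L\rfloor}.
\end{equation}
The base $1-(1-\theta)^L$ comes from his tensorization lemma for total
variation, and leads to a concentration constant exponential in $L$.

On trees this exponential can be avoided. Let $(\mathbf{Q}c)_v$ be the sum of
$c_w$ over the children $w$ of $v$. The coupling form of the martingale method
(see~\cite{cckr,krag}, and~\cite{shriver,li} for trees) gives (\ref{eq:K})
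with
\begin{equation}
\label{eq:coupling}
K\nrm{c}_2^2\quad\text{replaced by}\quad
\Bigl\Vert\sum_{j\ge0}\theta^j\mathbf{Q}^jc\Bigr\Vert_2^2 .
\end{equation}
If every node of a tree has at most $b$ children, then
$\nrm{\mathbf{Q}}\le\sqrt b$, and so $K\le(1-\theta\sqrt b)^{-2}$ when
$b\theta^2<1$. Shriver~\cite{shriver} showed that the Ising model admits no
uniform bound when $b\theta^2>1$.

The bound (\ref{eq:coupling}) is valid on any directed acyclic graph. When all
nodes have equal weight and $b\theta<1$, it gives the constant
$(1-b\theta)^{-2}$. For general weights it deteriorates with the number of
parents, for every $\theta>0$. Other known bounds also need to control how
many inputs a variable reads. Paulin's constant for functions of independent
inputs~\cite[Corollary 2.1]{paulin} is the product of the in-degree and the
out-degree. Chazottes, Gallo and Takahashi~\cite{cgt} assume moment bounds on
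the volume of the coding window. A bound free of the in-degree is known when
$f$ is a sum~\cite{finner,glss}.

In this paper we put no bound on the number of parents.
Theorem~\ref{thm:threshold} shows that under a Doeblin condition the threshold
for a uniform constant is exactly $b\theta=1$. Theorem~\ref{thm:level} shows
that, for the last level of a layered network, the best constant is governed
by iterating the base of (\ref{eq:kont}), with $b$ in place of $L$. In
particular we construct Lipschitz functions whose variance is exponential in
$b$, although on trees, and for sums, the dependence on $b$ at fixed depth is
polynomial.

\section{Bounding $K$ for directed acyclic processes}

\subsection{Notational preliminaries}

All alphabets and graphs are finite. We write $x_A=(x_v)_{v\in A}$,
$[n]=\{1,\dots,n\}$ and $\tb=1-\theta$. For probability measures $P,Q$ put
$\nrm{P-Q}_{\rm TV}=\frac12\sum|P-Q|$ and
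\[
D(P\Vert Q)=\sum P\log\frac PQ,\qquad
\chi^2(P\Vert Q)=\sum\frac{(P-Q)^2}{Q},\qquad
H^2(P,Q)=\sum\bigl(\sqrt P-\sqrt Q\bigr)^2 .
\]
Recall that $H$ is a metric, that $H^2$ and $D$ are convex, and that
$H^2\le D\le\chi^2$. If $P\le2Q$, then
$\chi^2\le(1+\sqrt2)^2H^2\le6H^2$. If $\log(P/Q)$ takes values in an interval
of length $r$, then
\begin{equation}
\label{eq:hoeff}
D(P\Vert Q)\le r^2/8,
\end{equation}
by Hoeffding's lemma applied to $\E_Pe^{-\log(P/Q)}=1$.

\subsection{Definition of the processes}

\subsubsection{Graph-theoretic preliminaries}

Let $G=(V,E)$ be a directed acyclic graph, numbered so that parents precede
children, and let $\pa(v)$ be the set of parents of $v$. The
\textbf{out-degree} of $G$ is the largest number of children of a node. We
call $G$ \textbf{layered of depth $h$} if $V$ is partitioned into levels
$V_0,\dots,V_h$ and every edge leads from some $V_{j-1}$ to $V_j$.

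Throughout, $b\ge2$ is an integer and $0<\theta<1$. Let $N_0=1,N_1,\dots$ be
the Galton--Watson process with offspring law $\mathrm{Bin}(b,\theta)$. Its
offspring generating function is $\phi(x)=(\tb+\theta x)^b$, with iterates
$\phi_j$. The survival probabilities $\rho_j=\Prob\{N_j\ge1\}$ satisfy
\begin{equation}
\label{eq:rho}
\rho_0=1,\qquad\rho_{j+1}=1-(1-\theta\rho_j)^b .
\end{equation}
Thus $\rho_1$ is the base of (\ref{eq:kont}) with $L=b$. Define
\[
U_h=\prod_{j=1}^h\frac1{1-\rho_j},\qquad
R_h=\frac{\Prob\{N_h\ge1\}}{\Prob\{N_h=1\}} .
\]

\subsubsection{Network measure}

A \textbf{network} on $G$ is a process $X$, with $X_v\in\mathcal{S}_v$, whose
law has the form
\[
\Prob\{X=x\}=\prod_{v\in V}p_v(x_v\mid x_{\pa(v)})
\]
for some kernels $p_v$. The \textbf{contraction coefficient} and the
\textbf{Doeblin coefficient} of $v$ are
\[
\theta_v=\max_{y,y'}\nrm{p_v(\cdot\mid y)-p_v(\cdot\mid y')}_{\rm TV},
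\qquad
\theta_v^*=1-\sum_x\min_yp_v(x\mid y).
\]
On a tree, $\theta_v$ is the coefficient used in~\cite{kont}. One always has
$\theta_v\le\theta_v^*$, with equality if $X_v$ is binary. We will use the
theorem of Cohen et al.~\cite[Theorem 4.1]{cohen}: for any two laws $P,Q$ on
the inputs of $p_v$,
\begin{equation}
\label{eq:cohen}
D(Pp_v\Vert Qp_v)\le\theta_vD(P\Vert Q).
\end{equation}

\subsection{Statement of results}

\begin{thm}
\label{thm:threshold}
Consider all networks of out-degree at most $b$ with $\theta_v^*\le\theta$ for
every $v$.
\begin{itemize}
\item[(a)] If $b\theta<1$, they all satisfy (\ref{eq:K}) with a constant $K$
depending only on $b$ and $\theta$.
\item[(b)] If $b\theta\ge1$, there is no such constant, even for binary
layered networks with $f$ the sum of the last level.
\end{itemize}
\end{thm}

The second theorem assumes only contraction. Let $K_h=K_h(b,\theta)$ be the
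least $K$ such that (\ref{eq:K}) holds for all $c$ supported on $V_h$, in
every layered network of depth $h$ and out-degree at most $b$ with
$\max_v\theta_v\le\theta$. The alphabets and the sizes of the levels are
unrestricted.

\begin{thm}
\label{thm:level}
For all $b\ge2$, $h\ge1$ and $0<\theta<1$,
\begin{equation}
\label{eq:main}
\frac{10^{-5}\,\theta R_h}{\log\bigl(bh/(\theta\tb)\bigr)}
\;\le\;K_h\;\le\;U_h .
\end{equation}
The two sides are related by
\begin{equation}
\label{eq:RU}
R_h=\frac{\rho_h}{(b\theta)^h}\,U_h^{1-1/b}\;\ge\;U_h^{(b-1)/(2b)} .
\end{equation}
The lower bound already holds for the variance inequality in (\ref{eq:var}),
and for networks with $\max_v\theta_v^*\le\theta$.
\end{thm}

\begin{cor}
\label{cor:rates}
\begin{itemize}
\item[(a)] For fixed $\theta$ and $b\to\infty$, uniformly in $h\ge1$,
\[
K_h=(1-\theta)^{-(1+o(1))bh}.
\]
\item[(b)] Fix $b$ and $\theta$, and let $h\to\infty$. If $b\theta<1$, then
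$K_h\le\prod_{j\ge1}(1-(b\theta)^j)^{-1}<\infty$. If $b\theta=1$, then
$h^{1-o(1)}\le K_h\le h^{2b/(b-1)+o(1)}$. If $b\theta>1$, then $\log K_h$ is
of order $h$.
\end{itemize}
\end{cor}

\begin{rem}
For $h=1$ we have $U_1=\tb^{-b}$ and $\theta R_1=(1-\tb^b)/(b\tb^{b-1})$. So
for fixed $\theta$, $K_1$ equals $(1-\theta)^{-b}$ up to a factor
$O(b\log b)$. This growth needs both several parents and a nonadditive $f$. On
trees, (\ref{eq:coupling}) bounds the constant for the last level by
$\sum_{j\le h}(b\theta^2)^j$. For $f=\sum_{u\in V_h}f_u(x_u)$, Finner's
inequality~\cite{finner} gives the constant $b^h$ on any layered graph,
because the randomness used at one node affects at most $b^h$ summands.
\end{rem}

\subsection{Proof of main results}

We begin with the examples, which share one family of graphs. Let
$\mathcal{T}$ be the complete $b$-ary tree of depth $h$, with leaf set
$\mathcal{L}$. Fix integers $n$ and $M$. For every map
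$\sigma:\mathcal{L}\to[n]$ take $M$ copies of $\mathcal{T}$, and in each of
them identify the leaf $l$ with the node $\sigma(l)$ of a common set
$V_h=[n]$ of \emph{outputs}. Merge parallel edges. The resulting graph
$G_{n,M}$ is layered of depth $h$, has out-degree at most $b$, and is made of
$m=Mn^{|\mathcal{L}|}$ copies of $\mathcal{T}$.

Declare each node outside $V_0$ \emph{open} with probability $\theta$,
independently, and \emph{closed} otherwise. A leaf of a copy is \emph{live} if
the $h-1$ nodes strictly between it and the root of that copy are open. The
number of live leaves of a copy has generating function $\psi=\psi_h$, where
$\psi_1(x)=x^b$ and $\psi_{j+1}=\phi\circ\psi_j$. Every map $\sigma$ occurs
equally often. Hence for $S\subset[n]$,
\begin{equation}
\label{eq:psi}
\frac1m\sum_{\text{copies }i}
\Prob\{\text{all live leaves of $i$ lie in $S$}\}=\psi(|S|/n).
\end{equation}
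Since $\phi_h(x)=\psi(\tb+\theta x)$, we have
\begin{equation}
\label{eq:kappa}
1-\psi(\tb)=\rho_h,\qquad
\kappa:=\psi'(\tb)=\frac{\Prob\{N_h=1\}}{\theta}=\frac{\rho_h}{\theta R_h}.
\end{equation}
The chain rule gives
\begin{equation}
\label{eq:logder}
\frac{\psi''(x)}{\psi'(x)}=\frac{b-1}{x}
+\sum_{j=1}^{h-1}\frac{(b-1)\theta\,\psi_j'(x)}{\tb+\theta\psi_j(x)} .
\end{equation}

In the first example the outputs together reveal a sum of many random signs.
A small set of outputs can affect only those signs that no other output sees,
and such signs are rare.

\begin{lem}
\label{lem:erasure}
There are a layered network of depth $h$ and out-degree at most $b$, with
$\max_v\theta_v^*\le\theta$, and a function $f$ of its last level,
$1$-Lipschitz in each coordinate, such that
\[
\frac{4\Var f}{|V_h|}\ge
\frac{10^{-5}\,\theta R_h}{\log\bigl(bh/(\theta\tb)\bigr)} .
\]
\end{lem}

\begin{proof}
Let $k=\lceil4bh/(\theta\tb)\rceil\ge32$. Then
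$\log(ek)\le3\log(bh/(\theta\tb))$, so it suffices to reach the value
$\theta R_h/(4400\log(ek))$. If $\theta R_h<22^2\log(ek)$, a single fair coin
in the last level does so. Otherwise set
\[
s=\Bigl\lfloor\frac{k\theta R_h}{22\log(ek)}\Bigr\rfloor\ge22k,
\qquad n=ks .
\]

For $x\in[\tb,\tb+2/k]$ we have $1-x\ge\theta/2$. By convexity,
$\psi_j'(x)\le1/(1-x)\le2/\theta$. So (\ref{eq:logder}) is at most
$2bh/\tb\le k/2$ on this interval. As $\psi'$ is increasing,
\begin{equation}
\label{eq:slope}
\psi'(x)\le e\kappa\qquad\text{for }0\le x\le\tb+2/k .
\end{equation}

Define a network on $G_{n,M}$ as follows. The root of copy $i$ carries an
independent uniform sign $Z_i$. An open node takes as its value the list of
its parents' values, and a closed node takes the value $*$. Then
$\theta_v^*\le\theta$. Say that an output $u$ \emph{sees} copy $i$ if $u$ is
open and is identified with a live leaf of $i$. The value $X_u$ determines
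which copies $u$ sees, and their signs. For $S\subset[n]$ put
\[
F_S=\frac1{\sqrt m}\sum_iZ_i\,
\ind\{\text{$i$ is seen by some output, but by none outside $S$}\},
\qquad F=F_{[n]} .
\]
These are functions of $X_{[n]}$. The difference $F-F_S$ involves exactly the
copies seen from outside $S$, so
\begin{equation}
\label{eq:local}
F-F_S\ \text{ is a function of }X_{[n]\setminus S}.
\end{equation}

Let $O$ be the set of closed outputs, and let $x=|O|/n$. By Chebyshev's
inequality, $|x-\tb|\le1/k$ with probability at least $1-k^2/(4n)\ge1/2$.
Condition on such an $O$. The vector $(F_S)_{S\subset[n]}$ is then $M^{-1/2}$
times a sum of $M$ independent, identically distributed, bounded, centered
vectors. As $M\to\infty$ it converges in law to a centered Gaussian vector. By
(\ref{eq:psi}), (\ref{eq:kappa}) and (\ref{eq:slope}), the conditional
variances satisfy
\[
\Var F=1-\psi(x)\ge\rho_h-\frac{e\kappa}k\ge\frac{\rho_h}2,
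\qquad
\Var F_S=\psi\Bigl(\frac{|O\cup S|}n\Bigr)-\psi(x)\le\frac{e\kappa}k
\quad\text{if }|S|=s .
\]
Put $z=\sqrt{\rho_h/2}$. In the Gaussian limit, each of the events $\{F>z\}$
and $\{-F>z\}$ has probability greater than $0.15$. Since
$\binom ns\le(ek)^s$ and $22>8e$, in the same limit
\[
\Prob\Bigl\{\max_{|S|=s}|F_S|\ge z\Bigr\}
\le2(ek)^s\exp\Bigl(-\frac{k\theta R_h}{4e}\Bigr)\le2(ek)^{-s}<0.05 .
\]
Let $E_\pm$ be the set of possible values of $X_{[n]}$ for which
\[
\pm F>z\qquad\text{and}\qquad\max_{|S|=s}|F_S|<z .
\]
These conditions are open, and there are finitely many sets $O$. So for large
$M$ both $E_+$ and $E_-$ have unconditional probability at least $1/20$.

Suppose that $y\in E_+$ and $y'\in E_-$ agree outside a set $S$ of size $s$.
Then (\ref{eq:local}) gives
\[
2z<F(y)-F(y')=F_S(y)-F_S(y')<2z,
\]
which is impossible. So the Hamming distance $f$ to $E_-$ exceeds $s$ on
$E_+$, and
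\[
\Var f\ge\Prob(E_+)\Prob(E_-)s^2\ge\frac{s^2}{400}.
\]
It follows that $4\Var f/n\ge s/(100k)\ge\theta R_h/(4400\log(ek))$.
\end{proof}

The second example is binary.

\begin{lem}
\label{lem:binary}
Among binary layered networks of depth $h$ and out-degree at most $b$ with
$\max_v\theta_v^*\le\theta$,
\[
\sup\frac1{|V_h|}\Var\Bigl(\sum_{u\in V_h}X_u\Bigr)
\ge e^{-2}\theta^2(b-1)\sum_{j=0}^{h-1}(b\theta)^j .
\]
\end{lem}

\begin{proof}
Let $n\ge2$, $a_1=1-\psi(1-1/n)$ and $a_2=1-2\psi(1-1/n)+\psi(1-2/n)$. On
$G_{n,M}$, with $M$ large, let each root be $1$ with probability $1/(ma_1)$
and $0$ otherwise. An open node takes the maximum of its parents' values, and
a closed node takes $0$.

Let $Y_u$ indicate that all parents of the output $u$ are $0$. The copies are
independent, so (\ref{eq:psi}) shows that for $u\ne u'$, as $M\to\infty$,
\[
\E Y_u\to e^{-1},\qquad\E Y_uY_{u'}\to e^{-2+a_2/a_1}.
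\]
Hence $\Cov(X_u,X_{u'})=\theta^2\Cov(Y_u,Y_{u'})$ has a limit that is at least
$e^{-2}\theta^2a_2/a_1$. The supremum is therefore at least
$e^{-2}\theta^2(n-1)a_2/a_1$. As $n\to\infty$, $(n-1)a_2/a_1$ tends to
$\psi''(1)/\psi'(1)$, which equals $(b-1)\sum_{j<h}(b\theta)^j$ by
(\ref{eq:logder}).
\end{proof}

The next two lemmas give the upper bound in Theorem~\ref{thm:level}. The first
combines the percolation argument of Evans and Schulman~\cite{es} and
Polyanskiy and Wu~\cite[Theorem 5]{pw} with the usual proof of Shearer's
inequality.

\begin{lem}
\label{lem:sdpi}
Consider a layered network of depth $h\ge1$ and out-degree at most $b$, with
$\max_v\theta_v\le\theta$. Let $\mu$ be the law of $X_{V_0}$, which is a
product measure, and let $P$ be the kernel from $V_0$ to $V_h$. Then for every
$\nu$,
\[
D(\nu P\Vert\mu P)\le\rho_hD(\nu\Vert\mu).
\]
\end{lem}

\begin{proof}
We may assume $\nu\ll\mu$. Extend $\nu$ and $\mu$ to all of $V$ by the same
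kernels, and let $D(A)$ be the divergence between their marginals on $A$.
Suppose that $v\in A\setminus V_0$ lies in the deepest level that meets $A$,
and put $A'=A\setminus\{v\}$. Under either law, given $X_{A'}$, the variable
$X_v$ is the output of $p_v$ on the input $X_{\pa(v)}$. The chain rule and
(\ref{eq:cohen}) give $D(A)-D(A')\le\theta\,(D(A'\cup\pa(v))-D(A'))$, that is,
\[
D(A)\le\tb D(A')+\theta D(A'\cup\pa(v)).
\]
The right side is the mean of $D$ after a random step in which $v$ is deleted
if it is closed, and replaced by its parents if it is open. Start from $V_h$
and repeat. No node is treated twice, so $D(V_h)\le\E D(W)$. Here $W$ is the
set of $i\in V_0$ joined to $V_h$ by a directed path whose nodes after $i$ are
open.

We have $\Prob\{i\in W\}\le\rho_h$ by induction on $h$. Indeed, for each child
of $i$, the event that no such path uses that child is decreasing and has
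probability at least $1-\theta\rho_{h-1}$. By Harris's inequality these events
hold together with probability at least $(1-\theta\rho_{h-1})^b=1-\rho_h$.

Finally, let $d_i=\E_\nu D(\nu(X_i\in\cdot\mid X_j,\ j\in V_0,\ j<i)\Vert\mu_i)$
for $i\in V_0$. Then $\sum_id_i=D(\nu\Vert\mu)$. The chain rule and convexity
give $D(W)\le\sum_{i\in W}d_i$. Taking expectations proves the lemma.
\end{proof}

The second lemma uses the duality between entropy contraction and exponential
moments, which goes back to Ahlswede and G\'acs~\cite{ag}.

\begin{lem}
\label{lem:transfer}
Let $Z\sim\mu$, and let $Y$ be the output of a kernel $P$ on the input $Z$.
Suppose that $0<\rho<1$ and $D(\nu P\Vert\mu P)\le\rho D(\nu\Vert\mu)$ for all
$\nu$. If
\[
\log\E\bigl[e^{\lambda(f(Y)-Pf(z))}\mid Z=z\bigr]\le a\lambda^2
\quad\text{for all $z$ and $\lambda$},
\]
then $\log\E e^{\lambda(f(Y)-\E f(Y))}\le a\lambda^2/(1-\rho)$ for all
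$\lambda$.
\end{lem}

\begin{proof}
Assume $\E f(Y)=0$ and let $\Lambda(\lambda)=\log\E e^{\lambda f(Y)}$. By the
Gibbs variational formula,
\begin{align*}
\log\E e^{\lambda Pf(Z)}
&=\sup_\nu\bigl\{\lambda\E_{\nu P}f-D(\nu\Vert\mu)\bigr\}\\
&\le\frac1\rho\sup_\nu\bigl\{\rho\lambda\E_{\nu P}f-D(\nu P\Vert\mu P)\bigr\}
\le\frac{\Lambda(\rho\lambda)}\rho .
\end{align*}
Thus $\Lambda(\lambda)\le a\lambda^2+\Lambda(\rho\lambda)/\rho$. Iterating
gives
\[
\Lambda(\lambda)\le a\lambda^2(1+\rho+\dots+\rho^{r-1})
+\Lambda(\rho^r\lambda)/\rho^r .
\]
The last term tends to $\lambda\Lambda'(0)=0$ as $r\to\infty$.
\end{proof}

For Theorem~\ref{thm:threshold}(a) there are no levels to induct on, and we
pass to independent variables. Suppose $\theta_v^*\le\theta$ for all $v$. Then
\[
p_v(\cdot\mid y)=\tb\,\pi_v+\theta\,q_v(\cdot\mid y)
\]
for some law $\pi_v$ and kernel $q_v$. Let $\xi_v=(B_v,\zeta_v)$, where $B_v$
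is Bernoulli$(\theta)$ and $\zeta_v$ consists of one sample from $\pi_v$ and
one from each $q_v(\cdot\mid y)$, all independent. Call $v$ open if $B_v=1$.
A closed node takes its sample from $\pi_v$, and an open node takes its sample
from $q_v(\cdot\mid X_{\pa(v)})$. This realizes $X$ as a function of $\xi$,
whose law is a product measure $\mu=\bigotimes_v\mu_v$. We discard values of
$\xi_v$ that have probability zero.

The \emph{cluster} $C_v$ consists of $v$ and all nodes reached from $v$ by a
directed path whose nodes after $v$ are open. It depends only on
$(B_w)_{w>v}$. A node outside $C_v$ is either closed or has no parent in
$C_v$. So changing $\xi_v$ can change $X_w$ only for $w\in C_v$.

The proof of the following lemma borrows its outline from the work of
Martinelli and Toninelli~\cite{mt} on spectral gaps of kinetically constrained
models on trees: large clusters are absorbed into the left side, and small
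ones are emptied from the bottom. The random partition in Steps 3 and 4 is
what removes the dependence on the number of parents.

\begin{lem}
\label{lem:maintech}
Let $b\theta<1$, and let $G$ have out-degree at most $b$. There are
$\eps,C>0$, depending only on $b$ and $\theta$, with the following property.
Suppose that $0\le\gamma_w\le\eps$ for all $w$, and that changing any one
$\xi_v$ changes $F(\xi)$ by at most $\sum_{w\in C_v}\gamma_w$. Then the
probability measure $\nu\propto e^F\mu$ satisfies
$D(\nu\Vert\mu)\le C\nrm{\gamma}_2^2$.
\end{lem}

\begin{proof}
Fix $\theta'\in(\theta,1/b)$, and let $N$ be the total progeny of a
Galton--Watson process with offspring law $\mathrm{Bin}(b,\theta')$. It has an
exponential tail. Choose an integer $t\ge1$ such that
\[
24\,\ell\tau\le1,\qquad\text{where }\ell=e(bt+1),\quad\tau=\Prob\{N>t\}.
\]
Next choose $\delta>0$ with $\theta e^\delta\le\theta'$ and
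$e^{(2bt+1)\delta}\le2$. Finally choose $\eps\in(0,1/t]$ with
$\E e^{\eps N}\le e^\delta$.

\medskip\noindent\emph{Step 1: the conditional laws are close to $\mu_v$.}
We claim that for all $v$, $a$ and $\xi_{<v}$,
\begin{equation}
\label{eq:density}
e^{-\delta}\le\frac{\nu(\xi_v=a\mid\xi_{<v})}{\mu_v(a)}\le e^\delta .
\end{equation}
Suppose this holds at all nodes after $v$. Each of them is then open with
$\nu$-probability at most $\theta'$, given all earlier variables. So under
$\nu(\cdot\mid\xi_{\le v})$, the size $|C_v|$ is stochastically dominated by
$N$. Put $g(a)=\E_\mu[e^F\mid\xi_{<v},\xi_v=a]$. For any $a,a'$,
\[
\frac{g(a')}{g(a)}\le\E_\nu\bigl[e^{\eps|C_v|}\mid\xi_{<v},\xi_v=a\bigr]
\le e^\delta .
\]
The ratio in (\ref{eq:density}) is $g(a)/\E_{\mu_v}g$, so the claim follows by
downward induction. We have also shown that
$\nu(|C_v|>t\mid\xi_{<v})\le\tau$.

\medskip\noindent\emph{Step 2: splitting by the cluster.}
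Explore $C_v$ from $v$ by repeatedly revealing $B_w$, where $w$ is the first
unexamined child of the cluster nodes found so far. Stop when there is no such
child, or when $t+1$ cluster nodes have been found. The outcomes partition the
sample space into at most $2^{bt}$ events $\omega$. Each prescribes the $B_w$
on a set $T_\omega$ of at most $bt$ nodes after $v$. Call $\omega$
\emph{small} if $|C_v|\le t$ on it, and \emph{large} otherwise. For small
$\omega$, the set $T_\omega$ consists of all children of nodes of $C_v$.

Put $\beta_\omega=\nu(\omega\mid\xi_{<v})$ and
$P_\omega=\nu(\xi_v\in\cdot\mid\xi_{<v},\omega)$. By (\ref{eq:density}),
$\nu(\omega\mid\xi_{\le v})$ is within a factor $e^{bt\delta}$ of
$\mu(\omega)$. Bayes' rule then gives
$P_\omega\le e^{(2bt+1)\delta}\mu_v\le2\mu_v$, so
$\chi^2(P_\omega\Vert\mu_v)\le6H^2(P_\omega,\mu_v)$. Now
$\nu(\xi_v\in\cdot\mid\xi_{<v})-\mu_v=\sum_\omega\beta_\omega(P_\omega-\mu_v)$,
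and the large outcomes have total weight at most $\tau$. Use $D\le\chi^2$, and
apply Cauchy--Schwarz separately to the small and the large outcomes:
\begin{equation}
\label{eq:split}
D\bigl(\nu(\xi_v\in\cdot\mid\xi_{<v})\Vert\mu_v\bigr)
\le12\sum_{\omega\text{ small}}\beta_\omega H^2(P_\omega,\mu_v)
+12\tau\sum_{\omega\text{ large}}\beta_\omega H^2(P_\omega,\mu_v).
\end{equation}

\medskip\noindent\emph{Step 3: a random partition.}
For $A\subset V$ and $v\in A$ define
\[
P_v^A(\xi)=\nu(\xi_v\in\cdot\mid\xi_{<v},\xi_{V\setminus A}).
\]
If $T_\omega\cap A=\emptyset$, then
$P_\omega=\E_\nu[P_v^A\mid\xi_{<v},\omega]$, and by convexity
\[
\E_\nu\bigl[\beta_\omega H^2(P_\omega,\mu_v)\bigr]
\le\E_\nu\bigl[\ind_\omega H^2(P_v^A,\mu_v)\bigr].
\]
Let $A$ contain each node independently with probability $1/(bt+1)$. For each
$v$ and $\omega$, the event $\{v\in A,\ T_\omega\cap A=\emptyset\}$ has
probability at least $1/\ell$. Take expectations in (\ref{eq:split}) and sum
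over $v$. The chain rule gives
\[
D(\nu\Vert\mu)\le12\,\ell\;\E_A\bigl[\Sigma_1(A)+\tau\Sigma_2(A)\bigr],
\]
where
\[
\Sigma_1(A)=\sum_{v\in A}\E_\nu\bigl[\ind_{\Omega_v}H^2(P_v^A,\mu_v)\bigr],
\qquad
\Sigma_2(A)=\sum_{v\in A}\E_\nu H^2(P_v^A,\mu_v),
\]
and $\Omega_v$ is the event that $|C_v|\le t$ and no node of $C_v$ has a child
in $A$. Apply the chain rule again, now revealing $V\setminus A$ first and then
$A$ in increasing order. Together with $H^2\le D$, this shows that
$\Sigma_2(A)\le D(\nu\Vert\mu)$. Since $12\ell\tau\le1/2$,
\begin{equation}
\label{eq:absorb}
D(\nu\Vert\mu)\le24\,\ell\max_A\Sigma_1(A).
\end{equation}

\medskip\noindent\emph{Step 4: emptying a small cluster.}
Fix $A$. Call a node $w$ \emph{free} if all its children are closed and lie
outside $A$. This property depends only on $\xi_{V\setminus A}$. If $w$ is
free, then changing $\xi_w$ changes $F$ by at most $\gamma_w$, whatever
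$\xi_A$ is. This has two consequences.

First, if $v\in A$ is free, then $\log(P_v^A/\mu_v)$ takes values in an
interval of length $\gamma_v$. By (\ref{eq:hoeff}),
$H^2(P_v^A,\mu_v)\le\gamma_v^2/8$.

Second, for $w\notin A$ let $\xi^w$ be $\xi$ with $w$ closed, and put
\[
J_{vw}(\xi)=\ind\{w\text{ is free}\}\,
H^2\bigl(P_v^A(\xi),P_v^A(\xi^w)\bigr).
\]
Suppose $w$ is free, and compare the $\nu$-laws of $\xi_A$ given
$\xi_{V\setminus A}$ and given $\xi^w_{V\setminus A}$. Their log-ratio is
$F(\xi)-F(\xi^w)$ plus a constant, so by (\ref{eq:hoeff}) their divergence is
at most $\gamma_w^2/2$. Expanding this divergence by the chain rule and
averaging over $\xi_{V\setminus A}$, we obtain
\begin{equation}
\label{eq:J}
\sum_{v\in A}\E_\nu J_{vw}\le\gamma_w^2/2 .
\end{equation}
This bound does not depend on how many ancestors $w$ has.

Now let $v\in A$ and $\xi\in\Omega_v$. Close the nodes of
$C_v\setminus\{v\}$ one at a time, in decreasing order. Each of them lies
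outside $A$ and is free when its turn comes, and at the end $v$ is free. Let
$\xi^{[w]}$ be the configuration just before $w$ is closed. The triangle
inequality for $H$ gives
\[
H^2\bigl(P_v^A(\xi),\mu_v\bigr)\le
t\Bigl(\frac{\gamma_v^2}8+\sum_{w\in C_v\setminus\{v\}}J_{vw}(\xi^{[w]})\Bigr).
\]
Since $\theta<1/2$, closing a free open node multiplies the $\nu$-mass of a
configuration by at least $e^{-\eps}\tb/\theta\ge e^{-\eps}$. Hence
$\nu(\xi)\le e\,\nu(\xi^{[w]})$. For fixed $v$ and $w$, the configuration
$\xi$ can be recovered from $\xi^{[w]}$ and the set $C_v$, and there are at
most $2^{bt}$ possibilities for that set. Therefore, by (\ref{eq:J}),
\[
\Sigma_1(A)\le\frac t8\nrm{\gamma}_2^2
+et\,2^{bt}\sum_{w\notin A}\sum_{v\in A}\E_\nu J_{vw}
\le et\,2^{bt}\nrm{\gamma}_2^2 .
\]
With (\ref{eq:absorb}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
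Part (b) follows from Lemma~\ref{lem:binary} and (\ref{eq:var}) on letting
$h\to\infty$.

For (a), let $f$ be $c$-Lipschitz. Replacing $f$ by $-f$ if necessary, we may
take $\lambda>0$. Obtain $\tilde f$ from $f$ by fixing, at arbitrary values,
the coordinates with $\lambda c_v>\eps$. Then
$|f-\tilde f|\le\lambda\nrm{c}_2^2/\eps$. Let
$\Lambda(s)=\log\E e^{s(\tilde f-\E\tilde f)}$. For $0<s\le\lambda$,
Lemma~\ref{lem:maintech} applies to $F=s\tilde f(X)$, with
$\gamma_v=sc_v\ind\{\lambda c_v\le\eps\}$. It gives
\[
s\Lambda'(s)-\Lambda(s)=D(\nu\Vert\mu)\le Cs^2\nrm{c}_2^2 .
\]
As in Herbst's argument, integrating $(\Lambda(s)/s)'\le C\nrm{c}_2^2$ yields
$\Lambda(\lambda)\le C\lambda^2\nrm{c}_2^2$. So (\ref{eq:K}) holds for $f$
with $K=8(C+2/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
The lower bound is Lemma~\ref{lem:erasure}. For the upper bound, McDiarmid's
inequality gives $K_0\le1$. Given $X_{V_0}$, the remaining levels form a
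layered network of depth $h-1$. So Lemmas~\ref{lem:sdpi}
and~\ref{lem:transfer} give $K_h\le K_{h-1}/(1-\rho_h)$, and hence
$K_h\le U_h$.

To verify (\ref{eq:RU}), put $r_j=1-\theta\rho_j$. Then
$U_h=\prod_{j=0}^{h-1}r_j^{-b}$ and
$\Prob\{N_h=1\}=\phi_h'(0)=\prod_{j=0}^{h-1}b\theta r_j^{b-1}$, which gives
the identity. By (\ref{eq:rho}) and the inequality of arithmetic and geometric
means,
\[
R_h=\prod_{j=0}^{h-1}\frac{1-r_j^b}{b(1-r_j)r_j^{b-1}}
=\prod_{j=0}^{h-1}\Bigl(\frac1b\sum_{i=0}^{b-1}r_j^{-i}\Bigr)
\ge\prod_{j=0}^{h-1}r_j^{-(b-1)/2}=U_h^{(b-1)/(2b)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The $\rho_j$ decrease to the survival probability $\rho_\infty$, so
\[
(1-\theta\rho_\infty)^{-bh}\le U_h\le(1-\theta)^{-bh}.
\]
For fixed $\theta$ and $b\to\infty$ we have $\rho_\infty\to1$, while
(\ref{eq:main}) and (\ref{eq:RU}) give $0\le\log(U_h/K_h)=O(h\log b)$. This
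proves (a).

If $b\theta<1$, use $\rho_j\le(b\theta)^j$. If $b\theta=1$, Kolmogorov's
estimate for critical branching processes reads $\rho_j\sim2b/((b-1)j)$, so
$U_h=h^{2b/(b-1)+o(1)}$. If $b\theta>1$, then $\rho_\infty>0$ and $\log U_h$
is of order $h$. In each case (b) follows from (\ref{eq:main}) and
(\ref{eq:RU}).
\end{proof}

\section{Discussion}

Allowing a node to have many parents has two costs. The threshold for a
uniform concentration constant moves from $\theta=b^{-1/2}$ to $\theta=1/b$,
and the factor $(1-\theta)^{-b}$ suggested by (\ref{eq:kont}) becomes the true
exponential order of the loss per level for large $b$. In both settings
treated here, the number of parents itself does not enter the bound. To our
knowledge, neither the in-degree-free upper bounds for general Lipschitz
functions nor the exponential lower bound appears in the literature.

Three questions remain open. We do not know whether
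Theorem~\ref{thm:threshold}(a) holds with $\theta_v$ in place of $\theta_v^*$;
we have proved this only for binary networks, and for functions of the last
level of a layered network. For fixed $b$ and $b\theta\ge1$, our bounds
determine $\log K_h$ as $h\to\infty$ only up to a factor $2b/(b-1)+o(1)$.
Finally, the networks of Lemma~\ref{lem:erasure} have very large alphabets,
and we do not know whether a constant exponential in $b$ is needed for binary
networks of fixed depth.

\end{document}
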